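# Worst-Case Analysis of the Critical Budget Estimate for Interdiction on Multicommodity Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** The critical budget $R_a$ of a directed multicommodity network is the largest interdiction budget under which all demands can always be routed. For continuous interdiction with costs equal to capacities, Zhang and Fan estimate $R_a$ by the value $L$ of a linear program. We determine the worst case of $R_a/L$ in this setting, for arc interdiction with one source per commodity. With $n$ nodes and $K\le n/2$ commodities it is $(1+O(1/n))K(n-K)$, and with unrestricted $K$ it is $n^2/4+O(n)$. When every commodity also has one destination, it is asymptotic, as $n,K\to\infty$, to the extremal size of a reachability preserver for $K$ pairs in an $n$-node digraph. For one commodity with $p\ge2$ destinations it is exactly $p-1$. Exchanging two levels of their formulation gives a polynomial-time estimate within a factor $n-1$ for every $K$. No lower bound determined by the demands and the set of routable demand vectors can be within a factor $o(n)$, even for two commodities. Finally, we strengthen Zhang and Fan's positivity theorem for the interdictor's marginal revenue to the asymptotically tight bound $1/(n-1)$.

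**Keywords** Multicommodity flow · Interdiction · Critical budget · Reachability preserver · Worst-case ratio

## 1 Introduction

Network interdiction measures the vulnerability of a network by the damage that an adversary with limited resources can cause. Wood [1] and Phillips [2] studied the interdiction of a maximum flow, and Chestnut and Zenklusen [3] obtained hardness and approximation results for that problem. Lim and Smith [4] developed algorithms for the multicommodity version. In telecommunications, Wang et al. [5] and Chang et al. [6] gave tractable sufficient conditions for a network to carry its traffic after every failure in a prescribed set.

Zhang and Fan [7] treated the budget as a variable. They introduced the worst-case unsatisfied demand $F(R)$ under budget $R$, and the critical budget $R_a$ up to which $F$ vanishes. For continuous interdiction with costs equal to capacities, they proposed a lower bound $L$ on $R_a$: route the demands so that the unused capacity can carry as much extra flow as possible to whichever destination is selected. The bound is exact for one source and one destination, and they report agreement with $R_a$ on twelve test networks. They also gave an example with $R_a=3$ and $L\le2.5$.

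However, to our knowledge, the accuracy of this estimate has not been analyzed beyond that ratio of $6/5$. We show that it is governed by an object from graph sparsification. A reachability preserver is a subgraph that keeps specified pairs of nodes connected. Abboud and Bodwin [8], building on Coppersmith and Elkin [9], studied the number $\mathrm{RP}(n,K)$ of arcs needed in the worst case for $K$ pairs on $n$ nodes. Bodwin et al. [10] improved the upper bound and related this function to several network design problems, including the directed flow-cut gap.

In this paper we work with the cost model above, arc interdiction, and one source per commodity. Theorem 1 determines the worst ratio $R_a/L$ for every $n\ge4$ and $K$, up to a factor $1+O(1/n)$. In particular, the ratio can be about $n^2/4$. For commodities with one destination each, Theorem 2 shows that the worst ratio is $(1-o(1))\mathrm{RP}(n,K)$ as $n,K\to\infty$. Theorem 3 gives the exact ratio $p-1$ for a single commodity with $p\ge2$ destinations. Its case $p=2$ is equivalent to a known routing theorem for two-sink network coding [11–13], which it extends to any number of sinks. Theorems 4 and 5 give a better estimate and limit further improvements of the same kind. Theorem 6 quantifies the growth of $F$.

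Section 2 sets up the model and the lemmas on preservers. Section 3 contains the worst-case analysis, Section 4 gives numerical examples, and Section 5 concludes. Two combinatorial lemmas are proved in the appendices.

## 2 Models and Preliminaries

### 2.1 Model of network interdiction

Let $G=(N,A)$ be a directed network on $n$ nodes, without loops or parallel arcs, with positive rational arc capacities $u$. Commodity $k$ has one source $s_k$ and a nonempty destination set $D(k)\subseteq N\setminus\{s_k\}$. A *pair* $\pi=(k,t)$, with $t\in D(k)$, asks for a positive rational amount $d_\pi$ to be sent from $s_k$ to $t$. Let $P$ be the set of pairs. A commodity with one destination is called *point-to-point*. For a vector $x$ on the arcs, write $x(B)=\sum_{e\in B}x_e$.

A capacity vector is *feasible* if all demands can be routed simultaneously within it. As in Theorem 7 of [7], interdiction is continuous and each arc has interdiction cost equal to its capacity. Thus an *attack* is a vector $0\le w\le u$, which costs $w(A)$ and leaves capacities $u-w$. Let $\varphi(w)$ be the least total unsatisfied demand within $u-w$. Then

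$$F(R)=\max\{\varphi(w):0\le w\le u,\ w(A)\le R\},\qquad R_a=\max\{R:F(R)=0\}.$$

We assume that $u$ is feasible, and we take ratios only over networks with $R_a>0$.

Call $x$ a *reserve* if $0\le x\le u$ and $u-x$ is feasible. For nonempty $Q\subseteq P$, define

$$L(Q)=\max_{x\text{ reserve}}\ \min_{(k,t)\in Q}\ \operatorname{maxflow}_x(s_k,t).\tag{1}$$

The capacity left unused by a feasible flow is a reserve, and every reserve is dominated by one of this form. Hence $L=L(P)$ is the value of formulation (11) of [7]. Exchanging the maximum and the minimum gives

$$U=\min_{\pi\in P}L(\{\pi\})=\min_{\pi\in P}\max\{\eta: d+\eta\mathbf 1_\pi\text{ can be routed within }u\},\tag{2}$$

where $\mathbf 1_\pi$ is a unit vector. Clearly $L\le U$, and $U$ can be computed by $|P|$ linear programs.

Node capacities are omitted for simplicity. Our examples remain valid when sufficiently large node capacities, with equal interdiction costs, are added. By node splitting [7, Proposition 1], our guarantees extend to networks with such capacitated nodes of any size, with $n$ replaced by $2n$.

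The assumption of one source per commodity is needed for $L$ to be a lower bound at all. Suppose that two sources, each with supply 1, are joined to a destination with demand 2 by arcs of capacities 1 and 3. Then $R_a=0$, whereas formulation (11) of [7] has value 2. Moreover, $F(R)=1$ on $[1,3]$, although 1 is not a sum of demands. Thus Theorems 7 and 8 of [7] can fail with several sources.

### 2.2 Reachability preservers

A *preserver* of a set $Q$ of pairs is an arc set containing a directed path for each pair. It is *minimal* if no arc can be dropped. In a minimal preserver, every arc $e$ has an *owner*, a pair all of whose paths in the preserver use $e$. We fix one owner for each arc. The function $\mathrm{RP}(n,K)$ is the largest size of a minimal preserver with at most $n$ nodes and at most $K$ pairs.

**Lemma 1** *If every minimal preserver of $Q\subseteq P$ in $G$ has at most $\rho$ arcs, then $L(Q)\ge R_a/\rho$.*

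*Proof.* Assign weights $\lambda_H\ge0$ to the minimal preservers $H$ of $Q$, and put $x_e=\sum_{H\ni e}\lambda_H$. Maximize $\Lambda=\sum_H\lambda_H$ subject to $x\le u$ and $\Lambda\le R_a/\rho$.

Since $x(A)\le\rho\Lambda\le R_a$, the vector $u-x$ is feasible. All demands are positive, so the arcs with $x_e<u_e$ contain a minimal preserver of $Q$. Its weight could be increased if $\Lambda<R_a/\rho$. Therefore $\Lambda=R_a/\rho$. Every $H$ contains a path for every pair in $Q$, so the reserve $x$ admits a flow of value $\Lambda$ for each of them. $\square$

Define
$$f(n,K)=\max_{j\in\{0,\dots,K\}}j(n-j).$$
This is $K(n-K)$ for $K\le n/2$, and $\lfloor n^2/4\rfloor$ otherwise. The orders of magnitude in the next lemma are standard [8, 9]. We need the constants, and prove them in Appendix A.

**Lemma 2** *Let $H$ be a minimal preserver on at most $n$ nodes.*

(i) *If the pairs have at most $K$ distinct sources, then $|H|\le f(n,K)+2$.*

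(ii) *If there are at most $K$ pairs, then $|H|\le 2n+K^2/2$.*

## 3 Worst-Case Budget Analysis

Let $\Gamma(n,K)$ be the supremum of $R_a/L$ over networks with at most $n$ nodes and at most $K$ commodities. Let $\gamma(n,K)$ be the same supremum when all commodities are point-to-point.

### 3.1 Accuracy of the estimate $L$

#### 3.1.1 Commodities with several destinations

**Theorem 1** *For all $n\ge4$ and $K\ge1$,*
$$f(n-2,K)\le\Gamma(n,K)\le f(n,K)+2.$$
*In particular, $\Gamma(n,K)=(1+O(1/n))f(n,K)$, uniformly in $K$.*

*Proof.* The upper bound follows from Lemmas 1 and 2(i).

For the lower bound, take integers $j,b\ge1$. The network has sources $s_1,\dots,s_j$, middle nodes $v_1,\dots,v_b$, and two further nodes $g,t$. Its arcs are

- $(s_k,v_i)$, of capacity 2, for all $k,i$;
- $(s_k,g)$ and $(v_i,t)$, of capacity $j+1$, for all $k,i$;
- $(g,t)$, of capacity 1.

Commodity $k$ has demand 1 at every $v_i$ and demand $b$ at $t$.

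Let $w(A)\le1$. Commodity $k$ serves each $v_i$ directly, sends $1-w_{s_kv_i}$ to $t$ through $v_i$, and sends the remaining $\sum_iw_{s_kv_i}$ through $g$. The load on $(g,t)$ is $\sum_{k,i}w_{s_kv_i}\le1-w_{gt}$. Every arc of capacity $j+1$ carries at most $j$. Hence $R_a\ge1$.

The arcs leaving $\{s_1,\dots,s_j,g\}$ have total capacity $2jb+1$, and all $2jb$ units of demand must cross them. Thus $R_a=1$, and every reserve has total at most 1 on these arcs. The arc $(s_k,v_i)$ is the only path for its pair, so $L\le1/(jb)$. The routing above shows that placing $1/(jb)$ on all arcs $(s_k,v_i)$ and $(v_i,t)$ gives a reserve. Therefore
$$R_a/L=jb.\tag{3}$$
Taking $j=\min\{K,\lfloor(n-2)/2\rfloor\}$ and $b=n-2-j$ gives the lower bound.

Finally, with $j^*=\min\{K,\lfloor n/2\rfloor\}$, the two bounds differ by at most $2j^*+2$, while $f(n,K)\ge j^*n/2$. $\square$

#### 3.1.2 Point-to-point commodities

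In the preceding network, rerouting can move one unit of spare capacity to wherever the attack occurs. A reserve must divide that unit in advance. The next lemma produces the same effect on any minimal preserver. Call an arc set *one-way* if no node is both a tail and a head of arcs in the set.

**Lemma 3** *Let $E$ be a minimal preserver of $Q$ on a node set $V$, partitioned into $r\ge1$ nonempty one-way sets $E_1,\dots,E_r$. There is a network with integer data, $|V|+2r+2$ nodes and $|Q|+r$ point-to-point commodities, for which $R_a=1$ and $L=1/|E|$.*

*Proof.* Give each pair of $Q$ demand 1, and fix for it a path in $E$ with the fewest arcs. If $b_e$ of these paths use $e\in E$, set $u_e=b_e+2$. Add an arc $e_0$ between two new nodes, with capacity $2r+1$.

For each $j$, add a *filler* commodity with a new source $\sigma_j$, a new destination $\tau_j$, and demand $d_j=2|E_j|+2$. Join $\sigma_j$ to every tail of an arc of $E_j\cup\{e_0\}$, and join every head of such an arc to $\tau_j$. These *connecting arcs* have capacity $d_j+2$.

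Let $w(A)\le1$. Route the pairs of $Q$ on their fixed paths. Filler $j$ sends $2-w_e$ through each $e\in E_j$ and $2+w(E_j)$ through $e_0$, in each case on a path of three arcs. The load on $e\in E$ is $u_e-w_e$. The load on $e_0$ is
$$2r+w(E)\le2r+1-w_{e_0}.$$
A connecting arc of filler $j$ carries at most $d_j$. Thus $R_a\ge1$.

Now consider any routing of all demands. A pair of $Q$ cannot use a new arc, because the only arcs leaving $V$ enter nodes $\tau_j$, which have no outgoing arcs. By the choice of the fixed paths, these pairs put total load at least $\sum_eb_e$ on $E$. Every path of filler $j$ uses an arc of $E\cup\{e_0\}$, because $E_j\cup\{e_0\}$ is one-way. The total load on $E\cup\{e_0\}$ is therefore at least
$$\sum_{e\in E}b_e+\sum_{j=1}^r d_j=u(E\cup\{e_0\})-1.\tag{4}$$
Removing more than one unit from $e_0$ destroys feasibility, so $R_a=1$.

By (4), every reserve satisfies $x(E)\le1$. If $x$ admits a flow of value $\eta$ for each pair, then $x_e\ge\eta$ for all $e\in E$, since the owner of $e$ cannot avoid it. Hence $L\le1/|E|$. The routing above shows that placing $1/|E|$ on $E$ and on all connecting arcs gives a reserve, and this reserve attains the bound. $\square$

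**Theorem 2** *Let $n,K\ge2$, $\mu=\min\{n,K\}$ and $r=2\lceil\log_2(2\mu+1)\rceil$. Then*
$$\Big(1-\frac{9r+8}{\mu}\Big)\mathrm{RP}(n,K)\le\gamma(n,K)\le\mathrm{RP}(n,K).$$
*In particular, $\gamma(n,K)/\mathrm{RP}(n,K)\to1$ as $\min\{n,K\}\to\infty$.*

*Proof.* The upper bound is Lemma 1. For the lower bound we may assume $9r+8<\mu$. Take a minimal preserver $H$ with $\mathrm{RP}(n,K)$ arcs. By adding isolated nodes and repeating pairs, assume that it has exactly $n$ nodes and $K$ pairs.

We first make room for the nodes and commodities added by Lemma 3. Choose uniformly at random $r$ pairs and a set $Z$ of $2r+2$ nodes. Discard the chosen pairs and all pairs with an end in $Z$. An arc *survives* if its ends are outside $Z$ and its owner is not discarded. The probability that a given arc fails to survive is at most
$$\frac rK+\frac{4(2r+2)}n\le\frac{9r+8}\mu.$$
Fix a choice for which at least $(1-(9r+8)/\mu)|H|$ arcs survive.

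On the nodes outside $Z$, form a digraph $H'$ with an arc $(a,b)$, $a\ne b$, whenever $H$ has an $a$–$b$ path whose interior nodes all lie in $Z$. The remaining pairs are connected in $H'$. Let $e$ be a surviving arc. A path in $H'$ avoiding $e$ expands to a walk in $H$ avoiding $e$, because every arc introduced by the expansion has an end in $Z$. So the owner of $e$ still cannot avoid it. Consequently, a minimal preserver $E\subseteq H'$ of the remaining pairs contains all surviving arcs.

The set $E$ is a union of at most $K$ paths. Its underlying graph has maximum degree at most $\min\{2K,n-1\}\le2\mu$, and so has a proper coloring with $2\mu+1$ colors. Encode the colors by strings of $r/2$ bits. Classify each arc by the first position at which the colors of its ends differ, together with the bit of its tail at that position. There are at most $r$ nonempty classes, and each is one-way. Lemma 3 now gives a network with at most $n$ nodes, at most $K$ commodities, and $R_a/L=|E|$. $\square$

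The order of $\mathrm{RP}(n,K)$ is not known in general. It is $\Omega(n^{2/(c+1)}K^{(c-1)/c})$ for each fixed positive integer $c$ and $K\le n^2$ [8, 9], and it is $O(n+n^{3/4}K^{1/2}+n^{5/8}K^{11/16})$ [10]. For example, Theorem 2 places $\gamma(n,n)$ between $\Omega(n^{7/6})$ and $O(n^{21/16})$. Any improvement of these exponents for $\gamma$ would improve them for reachability preservers, and conversely. For few commodities the answer is explicit.

**Corollary 1** *For $n\ge8$ and $K\ge4$, we have $2(n-7)\le\gamma(n,K)\le2n+K^2/2$. Thus $\gamma(n,K)=(2+o(1))n$ when $4\le K=o(\sqrt n)$.*

*Proof.* The upper bound follows from Lemmas 1 and 2(ii). For the lower bound, take a path on $n-6$ nodes with arcs in both directions, and the two ordered pairs of its ends. Partition the arcs by the parity of the position of their tails, and apply Lemma 3 with $r=2$. $\square$

#### 3.1.3 A single commodity

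For one commodity we obtain the exact ratio. We use the following form of Pym's linkage theorem [14]. Appendix B gives the known proof by stable matchings (see [15]). A *trail* is a nonempty directed walk without repeated arcs.

**Lemma 4** *In a directed multigraph, let $\mathcal X$ and $\mathcal Y$ each be a family of arc-disjoint trails starting at $s$. There are a subfamily $\mathcal X_0\subseteq\mathcal X$ and a family $\mathcal Y'$ of $|\mathcal Y|$ trails starting at $s$ such that:*

(i) *$|\mathcal X_0|\ge|\mathcal X|-|\mathcal Y|$;*

(ii) *$\mathcal Y'$ has the same last arcs as $\mathcal Y$, and uses only arcs of $\mathcal X$ and $\mathcal Y$;*

(iii) *the trails of $\mathcal X_0$ and $\mathcal Y'$, taken together, are pairwise arc-disjoint.*

**Theorem 3** *For a single commodity with one source and $p\ge2$ destinations, $U=R_a\le(p-1)L$. For every $p\ge2$ there is such a network with $R_a=(p-1)L>0$.*

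*Proof.* Equality is attained by (3) with $j=1$ and $b=p-1$.

In general, let $s$ be the source and $t_1,\dots,t_p$ the destinations, and write $R=R_a$. By the max-flow min-cut theorem, $R$ is the minimum of the capacity entering $X$ minus the demand in $X$, over node sets $X$ that avoid $s$ and contain a destination. The same theorem gives $U=R$. In particular, $R$ is rational and $d+R\mathbf 1_i$ is routable for every $i$. Scale so that $u$, $d$ and $R$ are integral, and replace each arc by parallel arcs of unit capacity.

*Step 1.* We claim that for each $j\ge2$ there are a probability vector $\beta^j$ supported on $\{2,\dots,p\}$ and flows $z^j,a^j,b^j$ from $s$ that deliver
$$d+R(\mathbf 1_j-\beta^j),\qquad R\mathbf 1_1,\qquad R\beta^j,$$
respectively, and satisfy
$$z^j+a^j\le u,\qquad z^j+b^j\le u.\tag{5}$$
This step follows the two-sink argument of Ramamoorthy and Wesel [13], with $t_2,\dots,t_p$ grouped into one sink.

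Add a node $t^*$ and, for each $i\ge2$, add $(d+R\mathbf 1_j)_i$ parallel arcs from $t_i$ to $t^*$. Let $\mathcal X$ consist of arc-disjoint paths delivering $d+R\mathbf 1_1$. Let $\mathcal Y$ consist of arc-disjoint paths delivering $(d+R\mathbf 1_j)_i$ to each $t_i$ with $i\ge2$. In each family, extend the paths ending at $t_2,\dots,t_p$ to $t^*$ by distinct new arcs. Then $|\mathcal X|-|\mathcal Y|=d_1$, and $\mathcal Y$ uses every new arc.

Apply Lemma 4. The family $\mathcal Y'$ uses every new arc, so all members of $\mathcal X_0$ end at $t_1$. Let $\mathcal Z_1$ consist of $d_1$ of them, and let $\mathcal T$ consist of the other $R$ paths of $\mathcal X$ ending at $t_1$. Neither $\mathcal T$ nor $\mathcal Y'$ shares an arc with $\mathcal Z_1$.

Apply Lemma 4 again, with $(\mathcal Y',\mathcal T)$ in place of $(\mathcal X,\mathcal Y)$. We obtain a subfamily $\mathcal Z_2\subseteq\mathcal Y'$, which we trim to size $|\mathcal Y'|-R$, and a family $\mathcal T'$ of $R$ arc-disjoint trails to $t_1$ avoiding the arcs of $\mathcal Z_2$. By (ii), $\mathcal T'$ also avoids the arcs of $\mathcal Z_1$. After the new arcs are deleted, the families
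$$\mathcal Z_1\cup\mathcal Z_2,\qquad \mathcal T',\qquad \mathcal Y'\setminus\mathcal Z_2$$
give $z^j$, $a^j$ and $b^j$. Here $R\beta^j_i$ counts the trails of the last family that now end at $t_i$. This proves the claim.

*Step 2.* The flows $z^j$ need not meet the individual demands. To correct this, regard $\beta^2,\dots,\beta^p$ as the rows of a stochastic matrix, and let $\alpha$ be a stationary distribution:
$$\sum_{j\ge2}\alpha_j\beta^j=\alpha=\sum_{j\ge2}\alpha_j\mathbf 1_j.$$
Then $z=\sum_j\alpha_jz^j$ delivers exactly $d$. Averaging (5) shows that $u-z$ admits a flow of value $R$ to $t_1$ and, separately, a flow of value $\alpha_iR$ to each $t_i$ with $i\ge2$.

*Step 3.* For each $i\ge2$, routability of $d+R\mathbf 1_i$ gives a reserve $x^i$ admitting a flow of value $R$ to $t_i$. The vector
$$x=\frac1{p-1}\Big((u-z)+\sum_{i\ge2}(1-\alpha_i)x^i\Big)$$
is a convex combination of reserves, since $1+\sum_{i\ge2}(1-\alpha_i)=p-1$. It is therefore a reserve. It admits a flow of value $R/(p-1)$ to $t_1$, and of value $(\alpha_i+1-\alpha_i)R/(p-1)$ to every other $t_i$. Hence $L\ge R/(p-1)$. $\square$

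### 3.2 An improved estimate and its limits

The factor $K$ in Theorem 1 arises because one reserve must serve all pairs. The estimate $U$ drops this requirement and is still a lower bound.

For $h\ge2$, let $G_h$ be the network given by Lemma 3 when $E$ is a directed path of $h$ arcs, $Q$ is the pair of its ends, and $E_1,E_2$ are its odd and even arcs. It has $h+7$ nodes and three commodities.

**Theorem 4** *For any number of single-source commodities,*
$$L\le U\le R_a\le(n-1)U.$$
*For each $n\ge9$, the network $G_{n-7}$ satisfies $R_a=(n-7)U$.*

*Proof.* A minimal preserver of one pair is a path, so Lemma 1 gives $R_a\le(n-1)U$.

To show $U\le R_a$, we use the standard consequence of Farkas' lemma [16, 17] that demands $y\ge0$ can be routed within capacities $c\ge0$ if and only if
$$\ell\cdot c\ge\sum_{\pi\in P}y_\pi\operatorname{dist}_\ell(\pi)\quad\text{for all arc lengths }\ell\ge0.\tag{6}$$
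Let $w$ be an attack with $w(A)\le U$. Fix $\ell\ge0$, and put $\Delta=\max_\pi\operatorname{dist}_\ell(\pi)$. The truncated lengths $\ell'_e=\min\{\ell_e,\Delta\}$ give the same distance for every pair. Apply (6) to $\ell'$, with the demand of a pair at distance $\Delta$ increased by $U$. This yields
$$\ell'\cdot u\ge\sum_\pi d_\pi\operatorname{dist}_\ell(\pi)+U\Delta.$$
Since $u-w\ge0$ and $\ell'\cdot w\le U\Delta$, we obtain
$$\ell\cdot(u-w)\ge\ell'\cdot(u-w)\ge\sum_\pi d_\pi\operatorname{dist}_\ell(\pi).$$
Thus $u-w$ is feasible.

In $G_h$, every reserve has $x(E)\le1$, and the pair in $Q$ needs all $h$ arcs of $E$. Hence $U\le1/h=L$, so $U=1/h$, while $R_a=1$. $\square$

The value $U$ depends only on $d$ and on the set $\mathcal C$ of demand vectors routable within $u$. Among all estimates with this property, its guarantee is optimal up to a factor $2+o(1)$.

**Theorem 5** *For each $h\ge2$ there are two networks on $n=2h+3$ nodes, each with two point-to-point commodities, that have the same $d$ and the same $\mathcal C$, but have $R_a\ge1$ and $R_a\le1/h$, respectively. Hence every valid lower bound on $R_a$ determined by $(d,\mathcal C)$ is at most $2R_a/(n-3)$ on the first network.*

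*Proof.* Both networks contain a directed path $v_1,\dots,v_{2h}$, and commodity 1 goes from $v_1$ to $v_{2h}$. Write $e_i=(v_{2i-1},v_{2i})$. Commodity 2 goes from a new node $s$ to a new node $t$. Add a node $s'$, an arc $(s,s')$ of capacity $3h$, and arcs $(s',v_{2i-1})$ and $(v_{2i},t)$ for all $i$.

In the first network each $e_i$ has capacity 4. In the second, each $e_i$ has capacity 3, and there is an additional arc $e^*=(v_1,v_{2h})$ of capacity 1. All other arcs have capacity 5. We claim that in both networks
$$\mathcal C=\{y\ge0:\ y_2\le3h,\ \ hy_1+y_2\le4h\}.$$
The first inequality comes from $(s,s')$. The second is (6), with length 1 on each $e_i$, length $h$ on $e^*$, and length 0 elsewhere. Conversely, given such a $y$, send $y_2/h$ of commodity 2 through each $e_i$. Send commodity 1 along the path, after first sending $\min\{y_1,1\}$ on $e^*$ if that arc is present. All capacities are respected.

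Let $d=(2,2h-1)$. In the first network, after an attack of cost at most 1, commodity 1 can use the path. The arcs $e_i$ then have at least $2h-1$ units left in total, and the other arcs have enough capacity for commodity 2 to use them. So $R_a\ge1$.

In the second network, remove $\varepsilon\in(1/h,1]$ from $e^*$. With the lengths above, the left side of (6) becomes $4h-h\varepsilon$, which is less than $hd_1+d_2=4h-1$. So $R_a\le1/h$. $\square$

### 3.3 Effects of budget increasing

Let $\mathcal D$ be the set of sums $\sum_{\pi\in Q}d_\pi$ over all $Q\subseteq P$. Zhang and Fan showed that the marginal revenue is positive when $F(R)\notin\mathcal D$, and deduced that $F$ has at most $|\mathcal D|$ plateaus [7, Theorem 8 and Corollary 2]. A refinement of their path argument gives the rate of increase.

**Theorem 6** *In the model of Section 2.1, if $F(R)\notin\mathcal D$, then*
$$F(R+\varepsilon)\ge F(R)+\frac{\varepsilon}{n-1}$$
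*for all sufficiently small $\varepsilon>0$. For $n\ge9$, the network $G_{n-7}$ has $F(R)=(R-1)/(n-7)\notin\mathcal D$ for $1<R\le2$.*

*Proof.* Let $w$ be an optimal attack for budget $R$, and let $z$ be an optimal response. Since $F(R)\notin\mathcal D$, some pair $\pi$ receives a positive amount smaller than $d_\pi$. It therefore has a path $T$ with positive capacities in $u-w$.

For small $\delta>0$, let $w'$ remove a further $\delta$ from every arc of $T$. Take an optimal response to $w'$ and add $\delta$ units for $\pi$ along $T$. The resulting flow $z'$ respects $u-w$ and exceeds no demand, except possibly that of $\pi$. For small $\theta>0$, the flow $(1-\theta)z+\theta z'$ exceeds no demand at all. Optimality of $z$ gives
$$\varphi(w)\le(1-\theta)\varphi(w)+\theta(\varphi(w')-\delta).$$
Thus $\varphi(w')\ge F(R)+\delta$. As $w'$ costs at most $R+(n-1)\delta$, the first claim follows.

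In $G_h$, let $1\le R\le2$, $w(A)\le R$ and $\delta=(R-1)/h$. Send $1-\delta$ along the path. Let filler $j$ send $2+\delta-w_e\ge0$ through each $e\in E_j$, and $2+w(E_j)-\delta|E_j|\ge0$ through $e_0$. Each path arc carries $3-w_e$, and the connecting arcs suffice. The load on $e_0$ is
$$4+w(E)-(R-1)\le5-w_{e_0}.$$
Hence $F(R)\le\delta$.

Conversely, removing $R$ from $e_0$ leaves the capacity of $E\cup\{e_0\}$ short of the load bound (4) by $R-1$. Each unit of unsatisfied demand lowers that bound by at most $h$, so $F(R)\ge\delta$. Finally, $\mathcal D$ consists of integers, and $0<\delta<1$ when $R>1$. $\square$

The bound on the number of plateaus cannot be lowered for any list of demands. Join a single source to each destination by an arc whose capacity is twice the demand there. Maximizing over the set of destinations that lose flow gives
$$F(R)=\max_{a\in\mathcal D}\min\{a,R-a\}.$$
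If $a<a'$ are consecutive in $\mathcal D$, then $F=a$ on $[2a,a+a']$. For the largest $a$, we have $F=a$ on $[2a,\infty)$. There are thus exactly $|\mathcal D|$ plateaus.

## 4 Numerical Examples

Table 1 lists exact values for some of the constructions. They follow from the routings and load bounds in Section 3, and no solver is involved. The first row has ten nodes and four commodities, which matches one of the test sizes in [7], and its ratio is already 16.

**Table 1** The critical budget and its two estimates

| Network | $n$ | $K$ | $R_a$ | $L$ | $U$ |
|---|---|---|---|---|---|
| Theorem 1, $j=b=4$ | 10 | 4 | 1 | 1/16 | 1 |
| Theorem 1, $j=1$, $b=97$ | 100 | 1 | 1 | 1/97 | 1 |
| Theorem 1, $j=b=49$ | 100 | 49 | 1 | 1/2401 | 1 |
| Corollary 1 | 100 | 4 | 1 | 1/186 | 1/93 |
| $G_{93}$ | 100 | 3 | 1 | 1/93 | 1/93 |

These networks are heavily loaded, as any network with a large ratio must be. If $\theta u$ is feasible for some $\theta<1$, then $(1-\theta)u$ is a reserve. Every cut separating a pair has capacity at least $R_a$, and so $L\ge(1-\theta)R_a$.

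## 5 Conclusions

For continuous arc interdiction with costs equal to capacities and one source per commodity, we have determined how far the estimate of Zhang and Fan can fall below the critical budget. The worst ratio is asymptotic to $K(n-K)$ for $K\le n/2$ commodities, and to $\mathrm{RP}(n,K)$ for point-to-point commodities as $n,K\to\infty$. It is exactly $p-1$ for one commodity with $p\ge2$ destinations. The estimate $U$ is never worse, is exact for one commodity, and reduces the worst ratio from about $n^2/4$ to at most $n-1$.

Two questions remain for further work. One is the exact value of $\Gamma(n,K)$ within the interval of Theorem 1. The other is the accuracy of estimates that use more of the network than its routable demands, which Theorem 5 does not restrict.

## A Proof of Lemma 2

*Proof.* First suppose that $H$ is acyclic and has $\nu$ nodes. We show that $|H|\le f(\nu,K)$ in case (i), and that $|H|\le\nu+K^2/2$ in case (ii).

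*Case (i).* Let $j\le K$ be the number of sources. Let $W$ be a largest set of sources none of which reaches another, and put $\omega=|W|$.

Suppose that distinct arcs $e,e'$ enter $v$, and that their owners have sources $s,s'$. If $s=s'$ or $s$ reaches $s'$, the owner of $e$ can travel through $s'$ and $e'$ to $v$, and then continue to its destination. By acyclicity this route avoids $e$, a contradiction. Therefore every in-degree is at most $\omega$, and at most $\omega(\nu-j)$ arcs enter nodes that are not sources.

An arc entering a source $v$ is determined by the set $\{s,v\}$, where $s$ is the source of its owner. This set has a member outside $W$, so there are at most $j(j-\omega)$ such arcs. If $j\le\nu/2$, then
$$|H|\le\omega(\nu-j)+j(j-\omega)\le j(\nu-j)\le f(\nu,K).$$
If $j>\nu/2$, observe that the underlying graph has no triangle, since an acyclic triangle contains a redundant arc. Mantel's theorem gives $|H|\le\lfloor\nu^2/4\rfloor=f(\nu,K)$.

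*Case (ii).* We use the branching count of Coppersmith and Elkin [9]. Distinct arcs entering a node have distinct owners. Two pairs cannot both own an entering arc at each of two different nodes. Otherwise their paths would visit these nodes in the same order, and one pair could follow the other between them, avoiding an arc that it owns. The in-degrees $\delta_v$ therefore satisfy $\sum_v\binom{\delta_v}2\le\binom K2$. Since $\delta_v\le1+\binom{\delta_v}2$, we get $|H|\le\nu+K^2/2$.

*General $H$.* Add isolated nodes so that there are exactly $n$, and let $\nu$ be the number of strong components. By minimality, a component with $c$ nodes contains at most $2(c-1)$ arcs, because an in-arborescence and an out-arborescence with a common root keep it strongly connected. Contracting the components gives an acyclic minimal preserver, without parallel arcs, of the pairs whose ends lie in different components. Thus $|H|$ is at most the acyclic bound plus $2(n-\nu)$. This proves (ii).

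For (i) with $K=1$, the preserver is an arborescence and has at most $n-1$ arcs. For $K\ge2$, the function $f(\nu,K)-2\nu$ takes the values $-2,-3,-4,-4$ at $\nu=1,2,3,4$, and is nondecreasing for $\nu\ge4$. Hence $f(\nu,K)+2(n-\nu)\le f(n,K)+2$. $\square$

## B Proof of Lemma 4

*Proof.* Call an arc *shared* if both families use it. Each trail of $\mathcal X$ considers its shared arcs in order from $s$. Whenever it is not currently held and has an untried shared arc, it proposes at the next such arc to the trail of $\mathcal Y$ containing that arc. Each trail of $\mathcal Y$ holds the proposal that lies latest on it among those received, and rejects the others. The process terminates, since no arc is tried twice.

Let $\mathcal X_0$ consist of the trails that are not held at the end. Each trail of $\mathcal Y$ holds at most one proposal, which gives (i).

If $Y\in\mathcal Y$ holds $X$ at arc $e$, replace $Y$ by the part of $X$ up to and including $e$, followed by the part of $Y$ after $e$. Leave $Y$ unchanged if it received no proposal. The resulting family $\mathcal Y'$ satisfies (ii).

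Consider a shared arc on a trail of $\mathcal X_0$, or on a retained initial part of a held trail. A proposal was made at this arc. On its trail of $\mathcal Y$, it therefore lies at or before the arc finally held, and so is not in the retained part of that trail. Thus the retained parts of $\mathcal X$ and of $\mathcal Y$ have no arc in common. Each original family is arc-disjoint, so the members of $\mathcal Y'$ are trails and (iii) holds. $\square$
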